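# Phantom Solutions of the Mean-Field Schrödinger System: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Sinkhorn algorithm of Eldesoukey, Chen and Halder computes mean-field Schrödinger bridges from a system that omits the equation of motion of the population. We ask when its fixed points obey that equation anyway. They do so for all marginals if and only if an explicit constant of the interaction potential is at most one. For attractive potentials, the constant is the oscillation of the potential. Up to the threshold, the algorithm's normalization test is redundant. Beyond it, at small noise, every attractive potential admits locally attracting fixed points that pass the test while their controller misses the target. The same threshold decides whether the algorithm, started from the classical bridge between equal marginals, can converge to an infeasible curve.

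## I. Introduction

**The problem.** Let $\Omega=\mathbb R^d/2\pi\mathbb Z^d$ carry normalized Lebesgue measure. Let $W$ be smooth and even, and let $\mathcal P_+$ be the set of smooth positive probability densities. A controlled population evolves by
$$\partial_tp_t+\nabla\cdot\big(p_t(\sigma u_t-\sigma^2\nabla W*p_t)\big)=\tfrac{\sigma^2}2\Delta p_t,\qquad t\in[0,1].\tag{1}$$
The mean-field Schrödinger bridge steers $p_{\rm in}\in\mathcal P_+$ to $p_{\rm fin}\in\mathcal P_+$ with least effort $\frac12\int_0^1\!\int|u_t|^2p_t$. We use the scaling of [1], in which $\varepsilon:=\sigma^2$ also plays the role of the time horizon.

Write $\doteq$ for equality up to a term independent of $x$. Put $h[p]:=\log p+2W*p$ and
$$H_p(f,g):=\tfrac12\Delta f+\tfrac12|\nabla f|^2-\nabla(W*p)\cdot\nabla f+W*\nabla\cdot(p\nabla g),$$
with $H_p(f):=H_p(f,f)$. In logarithmic variables, Algorithm 1 of [1] works as follows. Given a curve $p=p^{(k)}$, an intermediate loop, started from the current potentials, iterates
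$$\begin{gathered}\partial_t\psi^{j+1}=-\varepsilon H_p(\psi^{j+1},\psi^j),\qquad\partial_t\phi^{j+1}=\varepsilon H_p(\phi^{j+1},\phi^j),\\ \psi_0^{j+1}+\phi_0^{j+1}=h[p_{\rm in}],\qquad\psi_1^{j+1}+\phi_1^{j+1}\doteq h[p_{\rm fin}].\end{gathered}\tag{2}$$
The equations in (2) are linear in $(e^{\psi^{j+1}},e^{\phi^{j+1}})$. An innermost Sinkhorn loop converges to their solution, which is unique up to constants [1], [10]. With $(\psi,\phi)$ the limit of (2), the outer loop sets
$$p_t^{(k+1)}=\alpha_t^{-1}\exp\big(\psi_t+\phi_t-2W*p_t^{(k)}\big),\tag{3}$$
where $\alpha_t$ normalizes the mass. As in the analysis of [1], both inner loops are run to convergence. Outer convergence is measured there by $d_H^{\mathcal S}(p,q):=\sup_t\operatorname{osc}\log(p_t/q_t)$, where $\operatorname{osc}=\sup-\inf$.

A *fixed point* is a triple $(p,\psi,\phi)$, measurable in $t$, with $\psi,\phi$ bounded in $C^2$, such that
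$$\begin{gathered}\partial_t\psi=-\varepsilon H_p(\psi),\qquad\partial_t\phi=\varepsilon H_p(\phi),\\ \psi_t+\phi_t=h[p_t]+\log\alpha_t\ \ \forall t,\qquad p_0=p_{\rm in},\quad p_1=p_{\rm fin},\quad\alpha_0=1.\end{gathered}\tag{4}$$
The differential equations are understood in time-integrated form. The *mean-field Schrödinger system* is (4) with $\alpha\equiv1$, and [1] prescribes checking this last condition on the output.

Equation (1) is absent from (4). Let $p^u$ solve (1) from $p_{\rm in}$ under the computed control $u=\sigma\nabla\psi$. We call a fixed point *feasible* if $p=p^u$, and a *phantom* if $p_t\ne p_t^u$ on a set of times of positive measure. Our question is: **for which $W$ do phantoms exist, and can the algorithm converge to one?**

The answer is governed by
$$\kappa:=\max_{\mu,\nu}\ -\tfrac12\big\langle W*(\mu-\nu),\mu-\nu\big\rangle,\tag{5}$$
where $\mu,\nu$ are probability measures and $\langle f,\mu\rangle:=\int f\,d\mu$. If $\widehat W(n)\ge0$ for all $n\neq0$, then $\kappa=0$. We call $W$ *attractive* if $\widehat W(n)\le0$ for all $n\ne0$. In that case $W(0)=\min W$, and (5) maximizes a convex function. The maximum is then attained at Dirac masses, so $\kappa=\operatorname{osc}W$.

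**Related works.** Backhoff et al. [2, Corollary 1.2] derived the Schrödinger system as a necessary condition for optimality. The convergence theorems of [1] assume a fixed point and several stability bounds around it, and do not address feasibility. Léger and Li [3] studied Hopf–Cole variables for general free energies, assuming that the first variation is invertible. Here that variation is $h$, and phantoms arise when the assumption fails. The method of Chen [4] and the factorizations $p=\varphi\hat\varphi$ in [5], [6] retain the dynamics, so our negative results do not concern them.

The condition $\kappa\le1$ amounts to linear convexity of $\int p\log p+\langle W*p,p\rangle$. Sufficient conditions for this convexity appear in [7, Proposition 2.5] and [8], and our Cauchy–Schwarz estimate is of that familiar type. We also use the textbook Curie–Weiss equation. Discontinuous solutions of constrained differential equations go back at least to Takens [9]. To our knowledge, the feasibility of solutions of (4) has not been studied.

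**Motivation.** For $W=0$, solving the Schrödinger system certifies the controller. With interaction, nonconvexity makes one expect suboptimal solutions. A phantom is a more serious failure, since it need not reach the target. The regime is not exotic: the attractive potential in the experiments of [1] has oscillation about $3.5$.

**Contributions.**

- For every $W$ and $\sigma$, phantoms exist for some marginals exactly when $\kappa>1$. Otherwise $\alpha\equiv1$ is automatic (Theorem 1).
- For every attractive $W$ with $\operatorname{osc}W>1$ and small $\sigma$, we construct locally attracting phantoms with $\alpha\equiv1$ (Theorem 2).
- For attractive $W$, equal marginals and small $\sigma$, we prove the same dichotomy for the initialization suggested in [1] (Theorem 3).

## II. Conditions for Feasibility

For $u=\sigma\nabla\psi$, equation (1) reads $\partial_tp=\varepsilon\mathcal V(p,\psi)$, where
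$$\mathcal V(p,\psi):=\tfrac12\Delta p+\nabla\cdot\big(p\nabla(W*p-\psi)\big).$$
The derivative of $h$ at $p$ is $L_pr:=r/p+2W*r$. With $D=\psi-\phi$, subtraction gives
$$H_p(\psi)-H_p(\phi)=\tfrac12\Delta D+\tfrac12\nabla(\psi+\phi-2W*p)\cdot\nabla D+W*\nabla\cdot(p\nabla D).\tag{6}$$
If $\psi+\phi\doteq h[p]$, the right side is $\frac12L_p\nabla\cdot(p\nabla D)$, while $\mathcal V=-\frac12\nabla\cdot(p\nabla D)$. Hence
$$H_p(\phi)-H_p(\psi)=L_p\mathcal V(p,\psi).\tag{7}$$
So (4) enforces the equation of motion only after $L_p$ has been applied to it.

Let $X:=C^1(\Omega)$, with norm $\|\cdot\|$. Measures carry the weak topology. For a probability measure $p$, define the compact operator
$$M_pf:=-2W*\big((f-\langle f,p\rangle)p\big)$$
on $X$. It depends norm-continuously on $p$, because the functions integrated against $p$ are uniformly Lipschitz for $\|f\|\le1$.

This operator is the product of centering, which maps $X$ into the mean-zero subspace of $L^2(p)$, and $f\mapsto-2W*(fp)$. The product in the opposite order is self-adjoint and has the same nonzero eigenvalues, with multiplicities. Thus $M_p$ has real spectrum, and
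$$\Lambda(p):=\max\operatorname{spec}M_p\ge0$$
is continuous in $p$. For attractive $W$, the spectrum lies in $[0,\Lambda(p)]$. If $p$ is a density bounded above and below, then
$$\langle L_pr,r\rangle\ge(1-\Lambda(p))\int r^2/p\qquad\text{whenever }\int r=0.\tag{8}$$

**Proposition 1.** *Let $(p,\psi,\phi)$ be a fixed point and $I$ an interval. Suppose that $\Lambda\le1-c$, with $c>0$, on all segments joining $p_s$ to $p_t$ for $s,t\in I$. Then $p$ solves (1) on $I$, and $\alpha$ is constant there.*

*Proof.* By (4), $p$ is bounded above and below, and $\psi+\phi$ is Lipschitz in time. Integrating (8) along a segment gives, for some $c'>0$,
$$c'\|p_t-p_s\|_{L^2}^2\le\langle h[p_t]-h[p_s],p_t-p_s\rangle=\langle\psi_t+\phi_t-\psi_s-\phi_s,p_t-p_s\rangle.$$
So $p$ is Lipschitz from $I$ to $L^2$, and $\log\alpha$ is Lipschitz too. Put $r:=\partial_tp-\varepsilon\mathcal V(p,\psi)$. Differentiating the algebraic relation in (4) and using (7), we obtain $L_pr=-\partial_t\log\alpha$ for almost every $t$. Since $r$ has mean zero, pairing with $r$ and using (8) gives $r=0$. Then $\partial_t\alpha=0$. ∎

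## III. Phantoms and Convergence to Them

### A. Reduction to Two States

For $Z\in X$ and a probability measure $\rho$, let
$$\rho^Z:=e^Z\rho/\langle e^Z,\rho\rangle,\qquad\Phi_\rho(Z):=-2W*(\rho^Z-\rho).$$
Then $\Phi_\rho(0)=0$ and $\Phi_\rho'(Z)=M_{\rho^Z}$. Both $\Phi_\rho$ and $\Phi_\rho'$ depend continuously on $\rho$, uniformly on bounded subsets of $X$. For $\rho\in\mathcal P_+$,
$$h[\rho^Z]=h[\rho]+Z-\Phi_\rho(Z)-\log\langle e^Z,\rho\rangle.\tag{9}$$
Fixed points of $\Phi_\rho$ therefore give densities that the boundary conditions in (2) cannot distinguish.

Suppose $\kappa>1$, and let $(\mu_+,\mu_-)$ maximize (5). For attractive $W$, take $\mu_\pm=\delta_{x_\pm}$ with $W(x_+-x_-)=\max W$. Define
$$\mu_m:=\tfrac{1+m}2\mu_++\tfrac{1-m}2\mu_-,\qquad g:=-W*(\mu_+-\mu_-).$$
Let $m_*>0$ solve $m_*=\tanh(\kappa m_*)$. It satisfies $\kappa(1-m_*^2)<1$.

**Lemma 1.** *Let $\kappa>1$.*

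1. *For $|m|<1$, $\Lambda(\mu_m)=\kappa(1-m^2)$ is a simple eigenvalue with eigenfunction $g$.*
2. *For $\rho$ near $\mu_0$, the map $\Phi_\rho$ has fixed points $Z^\pm$, continuous in $\rho$. The measures $\rho^\pm:=\rho^{Z^\pm}$ satisfy $\Lambda(\rho^\pm)<1$, and they tend to $\mu_{\pm m_*}$ as $\rho\to\mu_0$.*
3. *Put $\alpha^\pm:=\langle e^{Z^\pm},\rho\rangle$. If $W$ is attractive, every neighborhood of $\mu_0$ contains a segment $(\rho_s)_{|s|\le s_0}\subset\mathcal P_+$ at whose ends $\alpha^+-\alpha^-$ has opposite signs.*

*Proof.* First-order optimality in (5) says that $g$ is maximal on the support of $\mu_+$ and minimal on that of $\mu_-$. The two values differ by $\langle g,\mu_+-\mu_-\rangle=2\kappa$. Thus
$$(g-\langle g,\mu_m\rangle)\mu_m=\tfrac\kappa2(1-m^2)(\mu_+-\mu_-),$$
so $M_{\mu_m}g=\kappa(1-m^2)g$.

A bounded $f$ orthogonal to $1$ and $g$ in $L^2(\mu_m)$ has mean zero under each of $\mu_\pm$. Hence $f\mu_m$ is an admissible two-sided variation of $\mu_+-\mu_-$. Second-order optimality gives $-\langle W*(f\mu_m),f\mu_m\rangle\le0$. All other eigenvalues are therefore nonpositive, which proves part 1.

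Let $\chi(m):=\operatorname{artanh}m-\kappa m$. Substitution shows that $(m-s)g$ is fixed by $\Phi_{\mu_s}$ exactly when $\chi(m)=\chi(s)$, and the tilted measure is then $\mu_m$. Part 2 follows from the implicit function theorem at $\rho=\mu_0$, $Z=\pm m_*g$.

For attractive $W$ we have $g(x_\pm)=\pm\kappa$. At $\rho=\mu_s$ this gives
$$\alpha^\pm=\sqrt{(1-s^2)/(1-m_\pm^2)},$$
where $m_\pm$ solves $\chi(m)=\chi(s)$ near $\pm m_*$. Since $\chi'(0)<0<\chi'(\pm m_*)$, both roots decrease with $s$. So $\alpha^+-\alpha^-$ has the sign of $-s$ for small $s$. Fix a small $s_0$ and convolve each $\mu_s$ with one sufficiently narrow heat kernel. ∎

### B. The Threshold

**Theorem 1.**

*(a) If $\kappa\le1$, then for all $\sigma$ and all marginals, every fixed point is feasible and has $\alpha\equiv1$.*

*(b) If $\kappa>1$, then for every $\sigma$ some pair of marginals has a phantom. For attractive $W$, it can be chosen with $\alpha\equiv1$.*

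*(c) If $\kappa>1$ and $\sigma$ is small, some pair of marginals has a phantom that is $C^\infty$ in $(t,x)$.*

*Proof.* (a) By (5), $-2\langle W*r,r\rangle\le\kappa(\int|r|)^2$ for every signed measure $r$ of mass zero. Let $p$ have full support and $\Lambda(p)>0$, and let $f$ be a centered top eigenfunction. It is continuous and changes sign, so $|f|$ is not constant. Therefore
$$\Lambda(p)\langle f^2,p\rangle\le\kappa\langle|f|,p\rangle^2<\langle f^2,p\rangle.$$
The densities of a fixed point lie in a convex, weakly compact set $\{p\ge c\}$ with $c>0$. On this set $\max\Lambda<1$, so Proposition 1 applies on $[0,1]$. Uniqueness for (1) gives $p=p^u$.

(b) Take $\rho\in\mathcal P_+$ near $\mu_0$. Run (1) with $u=0$ from $p_{\rm in}=\rho^-$ up to a small time $\tau$. The density reached is $\rho^Z$ with $Z$ close to $Z^-$. Since $I-\Phi_\rho$ is locally invertible at $Z^+$, there is $Z'$ near $Z^+$ with
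$$Z'-\Phi_\rho(Z')=Z-\Phi_\rho(Z).$$
This equation shows that $Z'$ is smooth. Restart the uncontrolled flow from $p_\tau:=\rho^{Z'}$, and let $p_{\rm fin}:=p_1$.

Set $\alpha_t=1$ before $\tau$, and $\alpha_t=\langle e^{Z'},\rho\rangle/\langle e^Z,\rho\rangle$ from then on. Set $\psi=0$ and $\phi_t=h[p_t]+\log\alpha_t$. By (9), $\phi$ is continuous at $\tau$. By (7), it solves its equation on both sides of $\tau$. This fixed point is a phantom, because $p^u$ does not jump.

For attractive $W$, use the segment $\rho_s$ of Lemma 1. Then $\alpha_1$ is continuous in $s$, and it tends uniformly to $\alpha^+/\alpha^-$ as $\tau\to0$. For small $\tau$, some $s$ gives $\alpha_1=1$.

(c) We construct a curve that slides along $\{\Lambda=1\}$. The function $\Lambda(\mu_m)$ crosses $1$ at $m=\sqrt{1-1/\kappa}$. There the third central moment of $g$ is $-2\kappa^3m(1-m^2)\ne0$. Mollification and the intermediate value theorem give $q\in\mathcal P_+$ such that $\Lambda(q)=1$ is simple and $\langle f_q^3,q\rangle\ne0$. Here $f_p$ denotes the centered top eigenfunction with $\langle f_p^2,p\rangle=1$.

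Near $q$, $f_p$ depends smoothly on $p\in C^1$, with values in every $C^a$. Differentiating $\Lambda(p)=\max_{\int r=0}\big(-2\langle W*r,r\rangle/\int r^2/p\big)$ gives
$$\Lambda'(p)r=\Lambda(p)\langle f_p^2,r\rangle.$$
Consider the system
$$\partial_tp=\varepsilon\big(\mathcal V(p,\psi)+\lambda f_pp\big),\qquad\partial_t\psi=-\varepsilon H_p(\psi),\qquad\lambda:=-\frac{\langle f_p^2,\mathcal V(p,\psi)\rangle}{\langle f_p^3,p\rangle},$$
with $p_0=q$ and $\psi_1=cf_q^2$. At $(q,cf_q^2)$, the numerator of $\lambda$ is affine in $c$ with slope $\int|\nabla f_q^2|^2q>0$. Choose $c$ so that it is nonzero.

After integration by parts in $\lambda$, the terms other than the two Laplacians define a locally Lipschitz map $C^1\times C^2\to C^0\times C^1$. The heat semigroup recovers one derivative at total cost $C\varepsilon\int_0^1(\varepsilon t)^{-1/2}dt=O(\sigma)$. For small $\sigma$, Duhamel's formula, forward for $p$ and backward for $\psi$, is thus a contraction near the data. The solution is smooth by parabolic regularity. It stays uniformly close to the data, so $\lambda$ never vanishes.

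The choice of $\lambda$ keeps $\Lambda(p_t)=1$. Hence $c_t:=L_p(f_pp)$ is independent of $x$. Define $\log\alpha_t:=-\varepsilon\int_0^t\lambda_sc_s\,ds$ and $\phi:=h[p]-\psi+\log\alpha$. Then (7) yields (4). However, $p$ violates (1) by $\varepsilon\lambda f_pp\ne0$ at every time. ∎

### C. The Inner Loops at Small Noise

From now on $h[p_{\rm in}]\doteq h[p_{\rm fin}]\doteq h:=h[\rho]$ for some $\rho\in\mathcal P_+$. Write $\psi\doteq h/2+\xi$, $\phi\doteq h/2+\eta$ and $z=(\xi,\eta)$. For functions and curves modulo constants, define
$$|f|_a:=\sum_{n\ne0}|n|^a|\hat f(n)|,\qquad\|f\|_a:=\sum_{n\ne0}|n|^a\sup_t|\hat f_t(n)|.$$
Norms of pairs are added. We consider two situations.

- **(S)** The data are time-symmetric, meaning $p_t=p_{1-t}$ and $\eta_t^0=\xi^0_{1-t}$. Also $\|z^0\|_5\le R$ for a fixed $R$.
- **(N)** The spectral radius of $M_{p_{\rm in}}$ is below one, and $\int_0^1\|p_t-p_{\rm in}\|_{L^1}dt\le\delta$. Also either $\|z^0\|_5\le\delta$ or $\psi^0=\phi^0=0$.

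**Lemma 2.** *In either situation there are $\delta,\varepsilon_0,C>0$, independent of $p$, such that for $\varepsilon\le\varepsilon_0$ the loop (2) converges geometrically. Its limit $z(p)$ does not depend on $z^0$, and $\|z(p)\|_5\le C\varepsilon$. The mean-zero function $e_t(p)\doteq\psi_t+\phi_t-h$ satisfies*
$$\|e_t(p)\|\le C\varepsilon^2,\qquad\|e_t(p)-e_t(p')\|\le C\varepsilon\int_0^1\|p_s-p_s'\|_{L^1}ds.\tag{10}$$
*The constants are locally uniform, and $z(p)$ is continuous, with respect to the smooth data.*

*Proof.* Let $S_\varepsilon(F,G)$ be the solution of
$$\partial_t\xi\doteq-\varepsilon(\tfrac12\Delta\xi+F),\qquad\partial_t\eta\doteq\varepsilon(\tfrac12\Delta\eta+G),\qquad\xi+\eta\doteq0\ \text{ at }t=0,1.$$
In Fourier mode $n$, put $\omega=\varepsilon|n|^2/2$ and
$$A_t=\varepsilon\int_t^1e^{-\omega(s-t)}F_s\,ds,\qquad B_t=\varepsilon\int_0^te^{-\omega(t-s)}G_s\,ds.$$
The solution is
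$$\xi_t=A_t+e^{-\omega(1-t)}\frac{e^{-\omega}A_0-B_1}{1-e^{-2\omega}},\qquad\eta_t=B_t+e^{-\omega t}\frac{e^{-\omega}B_1-A_0}{1-e^{-2\omega}}.$$
Let $S_0(F,G):=(w,-w)$, where $-\Delta w\doteq\bar F-\bar G$ and bars denote time averages.

In mode $n$, the operator $S_\varepsilon$ has norm $O(|n|^{-2})$ on $L^\infty_t$, and norm $O(1)$ from $L^1_t$ to $L^\infty_t$. Expanding for $\omega\le1$ shows that $S_\varepsilon-S_0$ has norm $O(\min(\varepsilon,|n|^{-2}))$ on $L_t^\infty$. For $0\le\varepsilon\le1$ and $N=(F,G)$, it follows that
$$\begin{gathered}\|S_\varepsilon N\|_{a+2}\le C\|N\|_a,\qquad\|S_\varepsilon N\|_a\le C\int_0^1|N_t|_a\,dt,\\ \|(S_\varepsilon-S_0)N\|_{a+1}\le C\sqrt\varepsilon\|N\|_a,\qquad\|(S_\varepsilon-S_0)N\|_a\le C\varepsilon\|N\|_a.\end{gathered}\tag{11}$$

Step (2) is $z^{j+1}=T_{\varepsilon,p}(z^{j+1},z^j)$, where $T_{\varepsilon,p}:=S_\varepsilon N_p$. The first component of $N_p(z',z)$ is $H_p(h/2+\xi',h/2+\xi)-\frac12\Delta\xi'$, and the second is the same expression in $\eta',\eta$. The map $N_p$ is a quadratic polynomial from $\|\cdot\|_5$ to $\|\cdot\|_4$, with bounds uniform in $p$.

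*Case (S).* The map $T_{\varepsilon,p}$ preserves time symmetry, and $T_{0,p}$ vanishes on symmetric arguments. By (11), $T_{\varepsilon,p}$ has size and Lipschitz constant $O(\sqrt\varepsilon)$ on the symmetric ball of radius $R$. Solving for $z^{j+1}$ gives a contraction of that ball.

*Case (N).* Put $q=p_{\rm in}$. We have $T_{0,q}(0,0)=0$. Its partial derivatives $K_1z'$ and $K_2z$ there have the form $(w,-w)$ with, respectively,
$$-\Delta w\doteq\tfrac12\nabla\log q\cdot\nabla(\bar\xi'-\bar\eta'),\qquad-\Delta w\doteq W*\nabla\cdot\big(q\nabla(\bar\xi-\bar\eta)\big).$$
Both are compact, since they gain a derivative and their values do not depend on $t$. The function $\mathcal Aw:=q^{-1}\nabla\cdot(q\nabla w)$ is constant only when $w$ is. So $I-K_1$ is injective, hence invertible.

An eigenvector of $(I-K_1)^{-1}K_2$ with eigenvalue $\lambda\ne0$ has the form $(w,-w)$ and satisfies $\lambda\mathcal Aw\doteq M_q\mathcal Aw$. Hence $\lambda\in\operatorname{spec}M_q$. The linearized step therefore contracts in an equivalent norm.

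On bounded sets, $T_{\varepsilon,p}-T_{0,q}$ and its derivative are $O(\sqrt\varepsilon+\delta)$, by (11) and because $S_0$ depends only on time averages. By the implicit function theorem, the step contracts a fixed small ball about zero. The initial guess $z^0=-(h/2,h/2)$ has equal components, so $T_{0,q}(\cdot,z^0)=T_{0,q}(\cdot,0)$. Its first iterate thus lies in that ball. In both cases the argument tolerates small changes of the smooth data.

*Estimates.* The components of $N_p(0,0)$ are equal and bounded in every norm. So (11) gives $\|T_{\varepsilon,p}(0,0)\|_5\le C\varepsilon$, and hence $\|z(p)\|_5\le C\varepsilon$. The first bound in (11) gives $\|z(p)\|_6\le C$. The second bound, applied to $N_p-N_{p'}$ at $(z(p),z(p))$, and the contraction property then give
$$\|z(p)-z(p')\|_5\le C\int_0^1\|p_t-p'_t\|_{L^1}dt.$$
Finally, integrate $\partial_te\doteq\varepsilon(H_p(\phi)-H_p(\psi))$ from $e_0=0$ and use (6) to obtain (10). ∎

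### D. Convergence Analysis

Writing $p_t^{(k)}=\rho^{Z_t^k}$ turns the outer loop (3) into
$$Z_t^{k+1}=\Phi_\rho(Z_t^k)+e_t(p^{(k)}).\tag{12}$$
For small $\varepsilon$ and $k\ge1$, the iterates lie in the ball $\mathcal B\subset X$ of radius $4\|W\|+1$. The potentials of Lemma 2 have bounded gradients, so (1) gives
$$|\langle f,p^u_t-p_{\rm in}\rangle|\le C\varepsilon\|f\|_{C^2}.\tag{13}$$

For attractive $W$ with $\kappa>1$, put $\ell Z:=(Z(x_+)-Z(x_-))/2\kappa$. Then $\ell g=1$, $|g|\le\kappa$, and
$$\Phi_{\mu_0}(Z)=\tanh(\kappa\,\ell Z)\,g,\qquad\ell\Phi_\rho(Z)=\langle g,\rho^Z-\rho\rangle/\kappa.\tag{14}$$

**Lemma 3.** *Let $W$ be attractive with $\kappa>1$. Let $\rho$ be near $\mu_0$, and let $\varepsilon$ be small. Suppose that $p^{(0)}$ has the prescribed endpoints, and that all outer iterates satisfy (S), or all satisfy (N). Then $Z_t^k$ converges in $X$ for every $t$, and the limit is a fixed point. Moreover, for each $t$ with $Z_t^0\in\mathcal B$,*
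$$\sup_k\|Z^k_t\|\le C(\|Z_t^0\|+\varepsilon^2)\qquad\text{or}\qquad|\ell Z_t^\infty|\ge m_*/2.\tag{15}$$

*Proof.* The map $E:=\Phi_\rho-\Phi_{\mu_0}$ vanishes at zero, and its Lipschitz constant $\gamma$ on $\mathcal B$ tends to zero as $\rho\to\mu_0$. Fix $t$, and set $y^k=\ell Z_t^k$ and $b^k=E(Z_t^k)+e_t(p^{(k)})$. Then
$$Z_t^{k+1}=\tanh(\kappa y^k)g+b^k,\qquad y^{k+1}=\tanh(\kappa y^k)+\ell b^k.$$

For small $c$, the increasing map $y\mapsto\tanh(\kappa y)+c$ has three fixed points $y_-(c)<y_0(c)<y_+(c)$. They are Lipschitz in $c$ and equal $-m_*,0,m_*$ at $c=0$. Suppose $\ell b^k\in[c_1,c_2]$ for all $k\ge k_0$. Comparison with the two constant inputs leaves three possibilities.

- Some such $y^k$ exceeds $y_0(c_1)$. Then all cluster points lie in $[y_+(c_1),y_+(c_2)]$.
- Some such $y^k$ is below $y_0(c_2)$. Then all cluster points lie in $[y_-(c_1),y_-(c_2)]$.
- All such $y^k$ lie in $[y_0(c_2),y_0(c_1)]$.

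Write $\mathrm d(x):=\limsup_{k,l\to\infty}\|x^k-x^l\|$. Letting $k_0\to\infty$ gives $\mathrm d(y)\le C\,\mathrm d(b)$. By (10) and dominated convergence,
$$\mathrm d(Z_t)\le C\,\mathrm d(b)\le C\gamma\,\mathrm d(Z_t)+C_\rho\,\varepsilon\int_0^1\mathrm d(Z_s)\,ds.$$
Taking first $\gamma$ and then $\varepsilon$ small forces $\mathrm d(Z_t)=0$ for all $t$. By (10) we may pass to the limit in (12). The endpoints are preserved because $e_0=e_1=0$, so (9) gives (4).

Now take $k_0=0$ and $c_2=-c_1=\sup_k|\ell b^k|$. The first two possibilities give the second alternative in (15). The third gives
$$\sup_k\|Z^k_t\|\le\|Z_t^0\|+C\gamma\sup_k\|Z_t^k\|+C_\rho\,\varepsilon^2,$$
which implies the first alternative. ∎

**Theorem 2.** *Let $W$ be attractive with $\operatorname{osc}W>1$, and let $0<m<m_*$. There is $C$ such that, for every small $\sigma$, some pair of marginals has a fixed point $p^\star$ with $\alpha\equiv1$ and the following properties.*

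*(a) Its controller misses the target: $\|p_1^u-p_{\rm fin}\|_{L^1}\ge2m$. Its effort is at most $C\sigma^2$, whereas reaching the target requires effort at least $1/(C\sigma^2)$.*

*(b) From $\psi=\phi=0$ and any $p^{(0)}$ in a $d_H^{\mathcal S}$-neighborhood of $p^\star$, all loops converge, and $d_H^{\mathcal S}(p^{(k)},p^\star)\to0$ geometrically.*

*(c) From $\psi=\phi=0$ and the smooth guess $p_t^{(0)}=(1-t^N)p_{\rm in}+t^Np_{\rm fin}$, with $N$ large, the algorithm converges at every $t$ to a phantom satisfying (a).*

*Proof.* Take $\rho=\rho_s$ from Lemma 1, and let $p_{\rm in}=\rho^-$ and $p_{\rm fin}=\rho^+$. Both $M_{\rho^\pm}$ have spectral radius below one. Let $\delta$ be given by case (N) of Lemma 2. By compactness, all constants can be chosen uniformly in $s$.

In suitable equivalent norms, $\Phi_\rho$ contracts small closed balls $B_\pm$ about $Z^\pm$. Shrink these balls so that $\|\rho^Z-\rho^-\|_{L^1}\le\delta/4$ on $B_-$. Arrange also that $\Lambda\le1-c$ on the convex hull of each set $\{\rho^Z:Z\in B_\pm\}$.

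Let $\tau=1-\delta/4$. Consider curves with $Z_t\in B_-$ for $t<\tau$ and $Z_t\in B_+$ for $t\ge\tau$. They satisfy (N) with room to spare. For small $\varepsilon$, (10) shows that (12) maps this set of curves into itself and contracts it in the supremum norm. Its fixed point $Z^\star$ is within $O(\varepsilon^2)$ of $Z^\pm$ and depends continuously on $s$. It has the right endpoints because $e_0=e_1=0$. Any curve sufficiently close to $p^\star=\rho^{Z^\star}$ in $d_H^{\mathcal S}$ enters the set in one step. This proves (b).

By Proposition 1, $\alpha=1$ on $[0,\tau)$, and $\alpha$ is constant on $[\tau,1]$. Continuity of $\psi+\phi$ at $\tau$ and (9) give
$$\alpha_1=\frac{\langle e^{Z^\star_\tau},\rho\rangle}{\langle e^{Z^\star_{\tau-}},\rho\rangle}=\frac{\alpha^+}{\alpha^-}+O(\varepsilon^2).$$
By Lemma 1 and the intermediate value theorem, we can choose $s$ so that $\alpha\equiv1$.

If the segment is close enough to $\mu_0$, then $\langle g,p_{\rm fin}-p_{\rm in}\rangle\ge\kappa(m+m_*)$. With (13) and $|g|\le\kappa$, this gives the first claim of (a). The computed effort is $O(\varepsilon)$ because $\nabla\psi$ is bounded. For a control that reaches the target with effort $\mathcal E$, testing (1) against $g$ gives
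$$2\kappa m\le\sigma\|\nabla g\|_\infty\sqrt{2\mathcal E}+C\varepsilon.$$
This completes (a).

In (c), for large $N$ we have $Z_t^0\in B_-$ for $t<\tau$, and $Z_t^0\in B_+$ for $t$ near $1$. Both inclusions persist under (12). Hence (N) holds throughout, and Lemma 3 gives convergence. For $t$ near $1$ the limit is close to $\rho^+$, while $p_t^u$ is close to $\rho^-$ by (13). The proof of (a) applies unchanged. ∎

**Theorem 3.** *Let $W$ be attractive and $p_{\rm in}=p_{\rm fin}=\rho$. Initialize the algorithm with the densities and potentials of the non-interacting Schrödinger bridge.*

*(a) If $\operatorname{osc}W\le1$, then for every $\rho\in\mathcal P_+$ and all $\sigma<\sigma_0(\rho)$, the algorithm converges geometrically in $d_H^{\mathcal S}$ to a feasible fixed point.*

*(b) If $\operatorname{osc}W>1$, there is a nonempty, relatively weakly open set of $\rho\in\mathcal P_+$ with the following property. For all $\sigma<\sigma_0(\rho)$, the algorithm converges at every $t$ to a phantom with*
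$$\|p_t-p_t^u\|_{L^1}\ge m_*/3\qquad\text{for }t\in[\tfrac14,\tfrac34].$$

*Proof.* Lemma 2 with $W=0$ shows that the initial data are time-symmetric, with $z^0$ bounded and $Z^0=O(\varepsilon^2)$. The iteration preserves this symmetry, so (S) holds throughout.

(a) The proof of Theorem 1(a) gives $\Lambda(\rho)<1$. By (10), the map (12) contracts a small ball of symmetric curves about zero, in an equivalent norm. Its fixed point is feasible by Theorem 1.

(b) Take $\rho$ near $\mu_0$, so that $\Lambda(\rho)>1$ is simple. Lemma 3 gives convergence. By (13) and (14), it suffices to exclude the first alternative in (15) for $t\in[\frac14,\frac34]$.

*Expansion of finitely many iterates.* Suppose $p_t\to\rho$ in $L^1$, uniformly in $t$, as $\varepsilon\to0$. Then $H_p(\psi)$ and $H_p(\phi)$ tend to $\Gamma:=H_\rho(h/2)$ in $C^3$. By symmetry $\psi-\phi\doteq0$ at $t=\frac12$, so $\psi-\phi\doteq\varepsilon(1-2t)\Gamma+o(\varepsilon)$. Inserting this in (6) and integrating in time gives
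$$e_t(p)\doteq\vartheta_t(I-M_\rho)v+o(\varepsilon^2),\qquad\vartheta_t:=\tfrac{\varepsilon^2}2t(1-t),\qquad v:=-\rho^{-1}\nabla\cdot(\rho\nabla\Gamma).$$
Let $\Gamma_0,v_0$ be the same quantities for $W=0$. Then $Z_t^0\doteq\vartheta_tv_0+o(\varepsilon^2)$. For each fixed $k$, induction in (12) gives, uniformly in $t$,
$$Z^k_t\doteq\vartheta_t\big(v+M_\rho^k(v_0-v)\big)+o(\varepsilon^2).$$

Let $f$ be the centered top eigenfunction with $\ell f=1$. Self-adjointness and integration by parts yield
$$\langle fZ^k_t,\rho\rangle=\vartheta_t\big(\langle fv,\rho\rangle+\Lambda(\rho)^kJ(\rho)\big)+o(\varepsilon^2),\qquad J(\rho):=\langle\nabla f\cdot\nabla V_\rho,\rho\rangle.$$
Here $V_\rho:=\Gamma_0-\Gamma$. With $w=W*\rho$, expanding $H_\rho(\frac12\log\rho+w)$ gives
$$V_\rho=\tfrac12|\nabla w|^2-\Delta w-W*\nabla\cdot(\rho\nabla w).$$
If $J(\rho)\ne0$, choose $k$ large and then $\varepsilon$ small. This contradicts the first alternative in (15) on $[\frac14,\frac34]$.

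*Nonvanishing of $J$.* The last formulas define a weakly continuous function $J$ on all probability measures near $\mu_0$. It therefore suffices to find atomic measures arbitrarily near $\mu_0$ with $J\ne0$.

Take $\rho=(1-\tau)\mu_m+\tau\delta_x$ with $m,\tau$ small. Then $f=g-\kappa m+O(\tau)$ in $X$. Since $\nabla W$ vanishes at $0$ and at $\pm(x_+-x_-)$, the eigenvalue equation gives $\Lambda\nabla f(x_\pm)=-2\tau f(x)\nabla W(x_\pm-x)$. Hence
$$\nabla f(x_+)-\nabla f(x_-)=-\frac{2\tau\,(g(x)-\kappa m)}{\kappa(1-m^2)}\nabla g(x)+O(\tau^2).$$
At $\tau=0$ we have $w=W*\mu_0-mg/2$ and $\nabla w(x_\pm)=0$. So $V_{\mu_m}=\frac12|\nabla w|^2-\Delta w$, and
$$\nabla V_{\mu_m}(x_\pm)=\mp\tfrac{1\mp m}2\,\zeta,\qquad\zeta:=\nabla\Delta W(x_+-x_-).$$
Adding the contributions of the three atoms gives
$$\lim_{\tau\to0}\frac{J(\rho)}\tau=\nabla g(x)\cdot\Big(\nabla V_{\mu_m}(x)+\frac{g(x)-\kappa m}{2\kappa}\,\zeta\Big).$$
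This is a polynomial in $m$ whose $m^2$ coefficient is $\frac18\nabla g\cdot\nabla|\nabla g|^2$, evaluated at $x$. If that coefficient vanished for every $x$, then $|\nabla g|$ would be constant along gradient lines of $g$. Since $g$ is nonconstant, it would grow without bound along one of them, which is impossible. So for some $x$ the polynomial has at most two roots. Choose a small $m$ avoiding them, and then a small $\tau$. ∎

We note the limits of these results. Feasible fixed points satisfy the first-order optimality conditions, but we do not claim that they minimize the effort. The convergence in Theorems 2(c) and 3(b) is pointwise in $t$, and those limits are not claimed to pass the test $\alpha\equiv1$. Theorem 3 uses exact time symmetry and does not cover rounding errors.

## IV. Examples

The phantoms of Theorem 2 jump in time. With stronger attraction, a smooth phantom can pass every stopping test.

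*Kuramoto interaction.* Let $d=1$ and $W=-\frac\beta2\cos x$ with $\beta>0$. Then $\kappa=\beta$, so phantoms exist exactly when $\beta>1$. Nonuniform stationary states appear only for $\beta>2$ [11]. They are
$$q_\theta=\frac{e^{\beta R\cos(x-\theta)}}{I_0(\beta R)},\qquad R=\frac{I_1(\beta R)}{I_0(\beta R)}>0,$$
where $I_0,I_1$ are modified Bessel functions.

Take $\beta>2$, $p_{\rm in}=q_0$ and $p_{\rm fin}=q_{\pi/2}$. Start from $\psi=\phi=0$ and the linear interpolation of the marginals. Since $h[q_\theta]=-\log I_0(\beta R)$ is constant, the inner loops return constant potentials for every $p$.

The outer loop preserves the argument of $\int e^{ix}p_t$ and maps its modulus $r\in[R/\sqrt2,R]$ to $I_1(\beta r)/I_0(\beta r)$. This scalar map is increasing and strictly concave. So the algorithm converges geometrically in $d_H^{\mathcal S}$ to
$$p_t=q_{\arg(1-t+it)},\qquad\alpha\equiv1,\qquad u\equiv0.$$
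It reports a quarter turn at no cost, while the actual population stays at $q_0$.

*Quadratic interaction on $\mathbb R^d$.* The phenomenon does not depend on the torus. The potential $W=|x|^2/2$ satisfies assumptions A1–A3 of [1]. For $q_c\propto e^{-|x-c|^2}$, the function $h[q_c]$ is a constant independent of $c$. Thus every curve $p_t=q_{c(t)}$, with constant potentials, solves the mean-field Schrödinger system. It solves (1) with the resulting control $u=0$ only if $c$ is constant.
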